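# The Price of Passive Feedback: Sharp MSE Bounds for Linear Codes on Noisy Feedback AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider causal linear codes that send one Gaussian symbol over $T$ uses of an additive white Gaussian noise (AWGN) channel with noisy feedback, under block-average power constraints. We ask how much is lost when the receiver returns its outputs with a constant gain (passive feedback) instead of coding them (active feedback). For every $T\ge2$, the supremum of the ratio of the two optimal mean-squared errors (MSEs), over all powers and noise levels, is exactly
$$\Gamma_T=\big[1-(T-1)T^{-T/(T-1)}\big]^{-1}\sim T/\ln T.$$
The proof rests on a new converse. If $S$ and $R$ are the block signal-to-noise ratios (SNRs) of the forward and feedback links, every causal linear code satisfies
$$\mathrm{MSE}\ge\frac{1+R\,(1+S/T)^{-T}}{1+S+R}.$$
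This implies both the Shannon and the Elias–Butman bounds for such codes, and it is exact for $T\le2$. It is achievable within a factor $1+O((1+S+R)^{-1/3})$, uniformly in all parameters, and the exponent $1/3$ is best possible. For every fixed $T\ge2$ and $S$, we also give an explicit code that is optimal to first order in the feedback noise variance.

**Index Terms.** Gaussian channels, noisy feedback, linear coding, converse bounds.

## I. Introduction

With noiseless feedback, a linear scheme conveys a Gaussian symbol over an AWGN channel at the Shannon limit, and its MSE decays exponentially in the blocklength [2], [3]. With noisy feedback, the received SNR of a linear scheme cannot exceed the sum of the forward and feedback block SNRs. This is the Elias–Butman bound [4], [5].

Nam, Jang, Tripathi, and Love [1] recently treated active and passive feedback in one formulation. They solved the passive problem for every blocklength. They also showed that, at fixed powers and noise levels, active codes approach the Elias–Butman bound as $T\to\infty$. In that limit, the advantage of active over passive feedback is a factor below $1+1/P$, where $P$ is the per-symbol forward SNR. With noiseless feedback there is no advantage at all. These two limits suggest that coding at the receiver matters little on a good forward channel. Neither limit is uniform in the feedback quality, however, which leads to our question:

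> *For a given blocklength $T$, what is the **largest factor** by which active feedback can reduce the MSE of the best passive scheme, when both are linear and have the same power budgets?*

The answer is $\Gamma_T$, which is unbounded in $T$. It is approached where the Shannon and Elias–Butman bounds have comparable size. Neither bound is tight there, so most of our work goes into finding the optimal active MSE in that range.

**Related Work.** Elias [4] solved the case of two forward uses and proved the additive SNR bound. Butman [5] rederived the bound in a matrix formulation. For passive feedback, Chance and Love [6] gave a smaller bound, showed that it is asymptotically tight, and conjectured a geometric Toeplitz optimum. That structure was derived in [7] and [1], and sequential passive schemes were optimized in [8].

For active feedback, [1] gives an ascent algorithm for finding stationary points. Starting it from a one-time feedback construction (reference [37] of [1]) yields an $O(1)$ additive gap to the Elias–Butman bound. The constant in that guarantee grows as the cube of $R/S$. It therefore gives no information in the range we need, where $R$ is exponential in $T$.

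Two of our tools have close precedents. The minimum-norm description of the SNR, and one of the two test vectors we use in it, come from the proof of the Elias–Butman bound in [1, App. H]. Splitting a nominal loop evenly between the two ends of a noisy link appears, for time-invariant control, in Johannesson, Rantzer, and Bernhardsson [9, Lemma 3]. Our code uses a finite-horizon matrix version of that idea.

Nonlinear schemes [10], [11] are outside our scope, and our converse is not claimed for them. Table I compares the converses for linear codes.

| Converse | Exact as $R\to0$ | Exact as $R\to\infty$ | Exact for $T=2$ | Uniformly tight as $S+R\to\infty$ |
|---|---|---|---|---|
| **Theorem 1** | yes | yes | yes | yes |
| Shannon | no | yes | no | no |
| Elias–Butman [4], [5] | yes | no | no | no |

*Table I. MSE lower bounds for active linear feedback.*

**Contributions.** Within the causal linear class, we prove the following.

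1. A closed-form converse that is strictly stronger than both classical bounds for all $T\ge2$ and $S,R>0$ (Theorem 1).
2. The exact first-order cost of feedback noise at every finite blocklength, with a code that attains it (Theorem 2).
3. Uniform asymptotic tightness of the converse, with the sharp rate (Theorem 3).
4. The exact supremum of the gain of active over passive feedback for every $T\ge2$ (Theorem 4).

**Organization.** Section II sets up the model. Sections III and IV treat the converse and achievability, and Section V answers the central question. Section VI evaluates the formulas and Section VII concludes. The longer proofs are in the appendices.

**Notations.** Vectors and matrices are in boldface. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the Euclidean, Frobenius, and nuclear norms. The last is the sum of the singular values. The first $t$ entries of $\mathbf y$ form $\mathbf y^t$.

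## II. System Model

We use the model of [1], with time indexed by $t=1,\dots,T$. The source is $\theta\sim\mathcal N(0,1)$. The two links have noise variances $\sigma_n^2,\sigma_z^2$ and power budgets $P_{\rm fw},P_{\rm fb}$, all positive. Put
$$P=\frac{P_{\rm fw}}{\sigma_n^2},\quad S=TP,\quad R=\frac{TP_{\rm fb}}{\sigma_z^2},\quad B=1+S+R,\quad D=(1+P)^{-T}.$$
After rescaling each link, the forward noise $\mathbf n$ and the feedback noise $\mathbf z$ are standard Gaussian vectors, independent of each other and of $\theta$. A causal linear scheme is
$$\mathbf x=\mathbf g\theta+\mathbf F\mathbf A\mathbf n+\mathbf F\mathbf z,\qquad \mathbf y=\mathbf x+\mathbf n,\qquad \mathbf v=\mathbf A\mathbf y, \tag{1}$$
where $\mathbf F$ is strictly lower triangular and $\mathbf A$ is lower triangular. The transmitter sends $\mathbf x$ and causally observes $\mathbf v+\mathbf z$. The scheme is *feasible* if $\mathbb E\|\mathbf x\|^2\le S$ and $\mathbb E\|\mathbf v\|^2\le R$.

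The best decoder is linear, $\hat\theta=\mathbf q^\top\mathbf y$. Its error is $\mathrm{MMSE}=1/(1+\mathrm{SNR})$, where
$$\mathrm{SNR}=\mathbf g^\top\boldsymbol\Sigma_w^{-1}\mathbf g,\qquad \boldsymbol\Sigma_w=(\mathbf I+\mathbf F\mathbf A)(\mathbf I+\mathbf F\mathbf A)^\top+\mathbf F\mathbf F^\top.$$
The Shannon bound reads $\mathrm{MMSE}\ge D$, and the Elias–Butman bound reads $\mathrm{MMSE}\ge1/B$.

Let $\mathrm{MMSE}_{\rm act}$ be the infimum over all feasible schemes. Let $\mathrm{MMSE}_{\rm pas}$ be the infimum over feasible schemes with $\mathbf A=\alpha\mathbf I$ for some scalar $\alpha$. This class includes the unit-gain schemes of [1], for which $P_{\rm fb}=P_{\rm fw}+\sigma_n^2$. As in [1], a passive receiver pays for all $T$ feedback symbols. The gain of active feedback is
$$G(T,P,R)=\mathrm{MMSE}_{\rm pas}/\mathrm{MMSE}_{\rm act}.$$

## III. A Converse Beyond Shannon and Elias–Butman

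Fix a scheme, and let $s_t=\mathbb E[x_t^2]$ and $\mathbf h=\mathbf A\mathbf g$. We track the received SNR after $t$ uses and the message-bearing energy spent on both links:
$$Q_t=\frac1{\mathrm{Var}(\theta\mid\mathbf y^t)}-1,\qquad W_t=\sum_{j\le t}(g_j^2+h_j^2).$$
The Elias–Butman argument gives $Q_t\le W_t$. The next lemma shows that the growth of $Q_t$ must slow down as it approaches $W_t$.

> **Lemma 1 (One-step SNR growth).** Define
> $$\Psi_s(Q,W)=s+\frac{(1+s)QW}{W+sQ},$$
> where the fraction is zero if its denominator vanishes. Every scheme (1) satisfies $Q_{t+1}\le\Psi_{s_{t+1}}(Q_t,W_t)$ for $1\le t<T$.

*Proof.* The SNR is the least squared norm of a noise vector that imitates the signal. We test the line through the previous minimizer and a vector that the transmitter cannot see. Appendix A gives the computation. ∎

> **Theorem 1 (Converse).** Every feasible causal linear scheme satisfies
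> $$\mathrm{MMSE}\ \ge\ \frac{1+R\prod_t(1+s_t)^{-1}}{1+\sum_ts_t+R}\ \ge\ \Lambda\triangleq\frac{1+RD}{1+S+R}. \tag{2}$$
> For $T\le2$, $\mathrm{MMSE}_{\rm act}=\Lambda$.

*Proof.* A feedback symbol cannot be more correlated with $\theta$ than the receiver's estimate is. This bounds $W_t$, and the resulting recursion has a closed-form solution. The full argument is in Appendix B. ∎

The bound $\Lambda$ is the average of the no-feedback error $1/(1+S)$ and the noiseless-feedback error $D$, with weights $1+S$ and $R$. For $T\ge2$ it exceeds both classical bounds, because
$$\Lambda-\frac1B=\frac{RD}{B},\qquad \Lambda-D=\frac{1-(1+S)D}{B}. \tag{3}$$
For $T=2$ it reduces to Elias's solution [4].

## IV. The Square-Root Code and Achievability

### A. Construction

For $p>0$, put $k=1+p$. The noiseless-feedback Schalkwijk–Kailath (SK) scheme of power $p$, in Elias's form [2], is
$$x_1=\sqrt p\,\theta,\qquad x_{t+1}=\frac{x_t-p\,n_t}{\sqrt k}=\sqrt k\,x_t-\frac{p\,y_t}{\sqrt k}. \tag{4}$$
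The first recursion gives $\mathbf x=\mathbf g_p\theta+\mathbf K_p\mathbf n$. The second expresses $\mathbf x$ as a multiple of $\theta$ plus $\mathbf L_p\mathbf y$. Both matrices are strictly lower triangular, $\mathbf L_p=(\mathbf I+\mathbf K_p)^{-1}\mathbf K_p$, and for $t>j$,
$$(\mathbf g_p)_t=\sqrt p\,k^{-(t-1)/2},\quad (\mathbf K_p)_{tj}=-p\,k^{-(t-j)/2},\quad (\mathbf L_p)_{tj}=-p\,k^{(t-j)/2-1}.$$
Our code keeps the loop $\mathbf F\mathbf A=\mathbf K_p$ and chooses how to divide it between the terminals.

> **Algorithm 1: Square-root code.**
>
> **Input:** $T\ge2$, $P$, and $R>S$.
>
> 1. For $p\in(0,P]$, delete the first row and last column of $\mathbf L_p$ to obtain $\tilde{\mathbf L}$. Set $\mathbf H=(\tilde{\mathbf L}^\top\tilde{\mathbf L})^{1/2}$.
> 2. Let $\tilde{\mathbf A}$ be the lower triangular matrix with positive diagonal such that $\tilde{\mathbf A}^\top\tilde{\mathbf A}=\dfrac{R-S}{k\operatorname{tr}\mathbf H}\,\mathbf H$.
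> 3. Set $\mathbf A=\operatorname{diag}(\tilde{\mathbf A},0)$ and $\mathbf F=\mathbf K_p\operatorname{diag}(\tilde{\mathbf A}^{-1},0)$.
> 4. Find any root $p\in(0,P)$ of $Tp+\|\mathbf F\|_F^2=S$.
>
> **Output:** $(\mathbf g_p,\mathbf F,\mathbf A)$ and the decoder $\mathbf q=\mathbf g_p/k$.

### B. Optimality for Weak Feedback Noise

> **Theorem 2 (First-order cost of feedback noise).** Let $T\ge2$ and $c_T(p)=(1+p)^{1-T}\|\mathbf L_p\|_*^2$.
>
> (i) For $R>S$, Algorithm 1 returns a feasible scheme with
> $$\mathrm{MSE}\le D+\frac{c_T(p)}{R-S}.$$
>
> (ii) For fixed $T$ and $P$, as $R\to\infty$,
> $$\mathrm{MMSE}_{\rm act}=D+\frac{c_T(P)}R+o(1/R),$$
> and Algorithm 1 attains this expansion.

*Proof.* The excess error and the feedback energy are governed by weighted Frobenius norms of $\mathbf F$ and $\mathbf A$. The least product of these norms is a nuclear norm. Appendix C supplies both directions. ∎

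For example, $c_3(P)=P^2(P+5)/(1+P)^3$. Summing along diagonals gives
$$k^{1-T}\|\mathbf L_p\|_F^2=1-(1+Tp)k^{-T}. \tag{5}$$
By (3), $\Lambda$ therefore has the expansion in (ii) with the Frobenius norm in place of the nuclear norm. Since $\mathbf L_P$ has rank $T-1$, the converse is not exact when $T\ge3$ and $R$ is large. Its relative error is nevertheless uniformly small.

### C. Uniform Tightness

> **Theorem 3 (Achievability of the converse).** There is an absolute constant $C$ such that, for all $T\ge1$ and $P,R>0$,
> $$\Lambda\le\mathrm{MMSE}_{\rm act}\le(1+CB^{-1/3})\,\Lambda.$$
> The exponent cannot be improved: for $T=3$, $R=(1+P)^3$, and $P\to\infty$, we have $\mathrm{MMSE}_{\rm act}/\Lambda-1=\Theta(B^{-1/3})$.

*Proof.* We use the two-use scheme when $S\ge B^{2/3}$ and Algorithm 1 otherwise. Sharpness follows by tracking the slack in the proof of Theorem 1. The estimates are in Appendix D. ∎

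Thus, along any sequence of parameters with $B\to\infty$, the Elias–Butman bound is tight in ratio if and only if $RD\to0$.

For $T\ge2$ the result has a simpler form. The difference $D+1/B-\Lambda=(1+S)D/B$ is at most a fraction $\min\{(1+S)D,(1+S)/B\}$ of $D+1/B$. This fraction is at most $2/\sqrt B$, because $D\le4/(1+S)^2$. Hence the two classical MSE bounds add:
$$\mathrm{MMSE}_{\rm act}=\Big[\frac1{(1+P)^T}+\frac1{1+S+R}\Big]\big(1+O(B^{-1/3})\big).$$

## V. The Largest Gain of Active over Passive Feedback

We first put the passive optimum of [1, Thm. 3] in a convenient form. The number $b$ below is $\beta^{-2}$ in the notation of [1].

> **Lemma 2 (Passive optimum).** For $T\ge2$, $\mathrm{MMSE}_{\rm pas}=b^{-T}$, where $b$ is the unique root in $(1,1+P)$ of
> $$b^T=1+S+R\Big(1-\frac b{1+P}\Big). \tag{6}$$

*Proof.* A direct verification, which also covers the choice of $\alpha$, is in Appendix E. ∎

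> **Theorem 4 (The price of passive feedback).** For every $T\ge2$,
> $$\sup_{P,R>0}G(T,P,R)=\Gamma_T=\frac1{1-(T-1)T^{-T/(T-1)}},$$
> and the supremum is not attained. More precisely, let
> $$r_T=T^{-1/(T-1)},\qquad R_T=\frac{r_T^T(1+P)^T-1-S}{1-r_T}.$$
>
> (i) For fixed $T$, $G(T,P,R_T)\to\Gamma_T$ as $P\to\infty$.
>
> (ii) For every fixed $P>0$, $\Gamma_T-G(T,P,R_T)\to0$ exponentially fast as $T\to\infty$.

*Proof.* Put $r=b/(1+P)\in(0,1)$, so that $b^TD=r^T$. By (2) and (6),
$$\frac{\Lambda}{\mathrm{MMSE}_{\rm pas}}=\frac{b^T+Rr^T}{B}=\frac{(1+S)+R\,(1-r+r^T)}{(1+S)+R}. \tag{7}$$
The function $1-r+r^T$ is minimized at $r_T$, where it equals $1/\Gamma_T$. This value lies in $[1/T,1)$. The weighted average in (7) therefore exceeds $1/\Gamma_T$, and Theorem 1 gives $G<\Gamma_T$.

For the other direction, $r_T\ge1/2$ gives $r_T^T=r_T/T\ge1/(2T)$. Hence $R_T$ is eventually positive in both limits. At $R=R_T$, the root of (6) is $b=r_T(1+P)$, and
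$$B\ge b^T\ge(1+P)^T/(2T).$$
Now (7) and Theorem 3 give
$$\frac1G\le\Big(\frac1{\Gamma_T}+\frac{1+S}B\Big)(1+CB^{-1/3}).$$
Since $\Gamma_T\le T$, it follows that
$$0<\Gamma_T-G\le\frac{T^2(1+S)}B+CTB^{-1/3}.$$
The right side tends to zero in (i) and is exponentially small in (ii). ∎

Expanding $r_T$ gives $1/\Gamma_T=(1+\ln T)/T+O(T^{-2}\ln^2T)$. So at every fixed forward SNR, the largest gain over all feedback qualities is asymptotic to $T/\ln T$.

## VI. Numerical Results

This section evaluates the closed forms above.

### A. Comparison of the Converse Bounds

Take the setting of [1, Sec. V-A] with $T=5$, $P_{\rm fw}=\sigma_n^2=1$, and $P_{\rm fb}=2$, and choose $\sigma_z^2=1/4$. Then $S=5$ and $R=40$. The Elias–Butman bound allows a received SNR of $45$, and the Shannon bound allows $31$. Theorem 1 lowers this to about $19.4$. The passive optimum is about $11.7$.

### B. Size and Location of the Largest Gain

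Table II lists $\Gamma_T$ and the feedback SNR $R_T$ in units of $1/D$.

| $T$ | 2 | 3 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|
| $\Gamma_T$ | 1.33 | 1.63 | 2.15 | 3.30 | 5.30 | 10.50 | 18.18 |
| $\lim_{P\to\infty}R_TD$ | 0.50 | 0.46 | 0.40 | 0.34 | 0.29 | 0.24 | 0.21 |

*Table II. The largest gain and where it is approached.*

At $T=10$ and high forward SNR, the gain approaches $5.2$ dB. The factor $1+1/P$ suggested by the fixed-noise limit tends to $0$ dB.

## VII. Conclusion

For causal linear codes under block-average power constraints, we determined the worst-case cost of passive feedback at every blocklength. The main step is a converse that combines the Shannon and Elias–Butman bounds and is uniformly tight as $S+R\to\infty$. For $T\ge3$ and general finite $(P,R)$, we do not determine the exact active optimum. Theorem 3 locates it within a factor $1+O(B^{-1/3})$, and Theorem 2 gives its exact first-order behavior for weak feedback noise.

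## Appendix A. Proof of Lemma 1: One-Step SNR Growth

Write $Q=Q_t$, $W=W_t$, and $s=s_{t+1}$. Let $\mathbf F_t,\mathbf A_t$ be the leading $t\times t$ blocks, and put $\boldsymbol\omega=(\mathbf n^t,\mathbf z^t)$. Then
$$\mathbf y^t=\mathbf g^t\theta+\mathbf M\boldsymbol\omega,\qquad \mathbf M=[\,\mathbf I+\mathbf F_t\mathbf A_t\ \ \ \mathbf F_t\,].$$
The matrix $\mathbf M$ has full row rank, so
$$Q=(\mathbf g^t)^\top(\mathbf M\mathbf M^\top)^{-1}\mathbf g^t=\min\{\|\boldsymbol\nu\|^2:\mathbf M\boldsymbol\nu=\mathbf g^t\}. \tag{8}$$
Let $\boldsymbol\nu_0$ be the minimizer. The vector $\boldsymbol\nu_1=(\mathbf g^t,-\mathbf h^t)$ is also feasible, and its squared norm is $W$. Therefore $\boldsymbol\delta=\boldsymbol\nu_1-\boldsymbol\nu_0$ is orthogonal to $\boldsymbol\nu_0$, and $\|\boldsymbol\delta\|^2=W-Q$.

Let $\gamma=g_{t+1}$, and let $\mathbf f$ contain the first $t$ entries of row $t+1$ of $\mathbf F$. With $\boldsymbol\xi=(\mathbf A_t^\top\mathbf f,\mathbf f)$,
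$$y_{t+1}=\gamma\theta+\boldsymbol\xi^\top\boldsymbol\omega+n_{t+1},\qquad s=\gamma^2+\|\boldsymbol\xi\|^2.$$
Since $\mathbf h^t=\mathbf A_t\mathbf g^t$, we have $\boldsymbol\xi^\top\boldsymbol\nu_1=0$. Put $a=\boldsymbol\xi^\top\boldsymbol\nu_0=-\boldsymbol\xi^\top\boldsymbol\delta$.

For real $\tau$, extend $\boldsymbol\nu_0+\tau\boldsymbol\delta$ by the $n_{t+1}$-coordinate $\gamma-(1-\tau)a$ and the $z_{t+1}$-coordinate $0$. The result is feasible for (8) at time $t+1$. Thus
$$Q_{t+1}\le Q+\tau^2(W-Q)+(\gamma-a+\tau a)^2. \tag{9}$$
If $s=0$, $Q=0$, or $Q=W$, then $a=0$. Taking $\tau=0$ gives $Q_{t+1}\le Q+s=\Psi_s(Q,W)$ in these cases.

Otherwise, minimizing (9) over $\tau$ gives
$$Q_{t+1}-Q\le\frac{(\gamma-a)^2}{1+a^2/(W-Q)}.$$
Bessel's inequality for the orthogonal pair $\boldsymbol\nu_0,\boldsymbol\delta$ gives $s\ge\gamma^2+a^2/Q+a^2/(W-Q)$. Hence
$$1+\frac{a^2}{W-Q}\ \ge\ \frac{\gamma^2}s+a^2\,\frac{W+sQ}{sQ(W-Q)}.$$
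The Cauchy–Schwarz inequality now yields
$$Q_{t+1}\le Q+s+\frac{sQ(W-Q)}{W+sQ}=\Psi_s(Q,W).\qquad∎$$

## Appendix B. Proof of Theorem 1: The Converse

*a) Induction.* Define
$$S_t=\sum_{j\le t}s_j,\quad B_t=1+S_t+R,\quad D_t=\prod_{j\le t}\frac1{1+s_j},\quad m_t=\frac{B_t}{1+RD_t},$$
and
$$\bar Q_t=m_t-1,\qquad \bar W_t=B_t\Big(1-\frac1{m_t}\Big)=S_t+R(1-D_t). \tag{10}$$
Since $(1+S_t)D_t\le1$, we have $m_t\ge1+S_t$. We show that $Q_t\le\bar Q_t$ and $W_t\le\bar W_t$ for all $t$. Initially, $Q_1=s_1=\bar Q_1$.

Suppose $Q_t\le\bar Q_t$, and let $\hat\theta_t=\mathbb E[\theta\mid\mathbf y^t]$. For $j\le t$, the symbol $v_j$ is a function of $\mathbf y^t$. Therefore
$$h_j^2=(\mathbb E[\theta v_j])^2=(\mathbb E[\hat\theta_tv_j])^2\le(1-1/m_t)\,\mathbb E[v_j^2].$$
Also, $\sum_{j\le t}g_j^2\le S_t\le(1+S_t)(1-1/m_t)$. Adding these inequalities gives $W_t\le\bar W_t$.

The function $\Psi_s$ is nondecreasing in both arguments. With $s=s_{t+1}$, Lemma 1 gives
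$$1+Q_{t+1}\le1+\Psi_s(\bar Q_t,\bar W_t)=\frac{(1+s)(B_t+s)}{B_t/m_t+s}=\frac{B_t+s}{1+RD_t/(1+s)}=m_{t+1}. \tag{11}$$
This completes the induction, and $t=T$ gives the first inequality in (2). The second follows from $S_T\le S$ and from $D_T\ge D$, which is the AM–GM inequality.

*b) Equality for $T\le2$.* For $T=1$, uncoded transmission attains $\Lambda=1/(1+S)$.

For $T=2$, take $s_1=s_2=P$. Let the only nonzero entry of $\mathbf A$ be $A_{11}=\sqrt{R/(1+P)}$. Then $(Q_1,W_1)=(\bar Q_1,\bar W_1)$. In Appendix A, the vectors $\boldsymbol\nu_0,\boldsymbol\delta$ now span $\mathbb R^2$, and the tested line is the whole feasible set of (8). So the minimized form of (9) and Bessel's inequality are both equalities. The ratio $\gamma:a$ is free, and we choose it to give equality in the Cauchy–Schwarz step. Then (11) is an equality. ∎

## Appendix C. Proof of Theorem 2: The Square-Root Code

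*a) Identities for the SK scheme.* In (4), the map $(x_t/\sqrt p,\,n_t)\mapsto(y_t/\sqrt k,\,x_{t+1}/\sqrt p)$ is orthogonal. By induction, $\mathbb E[x_t^2]=p$ and the outputs are independent with variance $k$. Thus
$$\begin{gathered}\mathbf g_p\mathbf g_p^\top+(\mathbf I+\mathbf K_p)(\mathbf I+\mathbf K_p)^\top=k\mathbf I,\\ \|\mathbf g_p\|^2+\|\mathbf K_p\|_F^2=Tp,\qquad \|\mathbf g_p\|^2=k-k^{1-T}.\end{gathered} \tag{12}$$
With noiseless feedback, the optimal decoder is $\mathbf q=\mathbf g_p/k$, and its error is $k^{-T}$.

Put $\mu=k^{-T-1}$ and $\mathbf V=\mathbf q\mathbf q^\top+\mu\mathbf I$. The Sherman–Morrison formula gives $\mathbf V=k^{-T}(k\mathbf I-\mathbf g_p\mathbf g_p^\top)^{-1}$. With (12), this yields
$$\mathbf K_p^\top\mathbf V\mathbf K_p=k^{-T}\mathbf L_p^\top\mathbf L_p=k^{-T}\operatorname{diag}(\mathbf H^2,0). \tag{13}$$
In particular,
$$c_T(p)=k^{1-T}(\operatorname{tr}\mathbf H)^2=k\,\|\mathbf V^{1/2}\mathbf K_p\|_*^2. \tag{14}$$

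*b) Feedback energy.* The matrix $\tilde{\mathbf L}$ is lower triangular with nonzero diagonal, so $\mathbf H\succ0$ and Step 2 is well defined. The matrix $\mathbf F$ is strictly lower triangular. Also $\mathbf F\mathbf A=\mathbf K_p$, because the last column of $\mathbf K_p$ is zero.

By (12), $\mathrm{Cov}(\mathbf y)=k\mathbf I+\mathbf F\mathbf F^\top$. Let $\tilde{\mathbf K}$ be the leading $(T-1)\times(T-1)$ block of $\mathbf K_p$. Then
$$\mathbb E\|\mathbf v\|^2=k\|\tilde{\mathbf A}\|_F^2+\|\tilde{\mathbf A}\tilde{\mathbf K}\tilde{\mathbf A}^{-1}\|_F^2=R-S+\operatorname{tr}(\tilde{\mathbf K}^\top\mathbf H\tilde{\mathbf K}\mathbf H^{-1}).$$
The matrices $\tilde{\mathbf K}$ and $\tilde{\mathbf L}$ commute, since both are lower triangular Toeplitz. Write $\tilde{\mathbf L}=\mathbf O\mathbf H$ with $\mathbf O$ orthogonal. Then $\mathbf H\tilde{\mathbf K}\mathbf H^{-1}=\mathbf O^\top\tilde{\mathbf K}\mathbf O$. By the Cauchy–Schwarz inequality, the trace is at most $\|\tilde{\mathbf K}\|_F^2\le Tp\le S$. So the feedback constraint holds.

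*c) Forward energy and error.* By (13), (14), and Step 2,
$$\|\mathbf F^\top\mathbf q\|^2+\mu\|\mathbf F\|_F^2=\operatorname{tr}(\mathbf F^\top\mathbf V\mathbf F)=\frac{c_T(p)}{R-S}. \tag{15}$$
The forward energy $Tp+\|\mathbf F\|_F^2$ is continuous in $p$ and exceeds $S$ at $p=P$. It tends to zero as $p\to0$, by (15) and $c_T(p)\to0$. Hence the root in Step 4 exists.

At that root, the error is
$$k^{-T}+\|\mathbf F^\top\mathbf q\|^2=k^{-T}-\mu(S-Tp)+\frac{c_T(p)}{R-S}.$$
The function $E\mapsto(1+E/T)^{-T}$ is convex, with value $k^{-T}$ and slope $-\mu$ at $E=Tp$. So the first two terms on the right sum to at most $D$. This proves (i).

Equation (15) also gives
$$k^{-T-1}\,T(P-p)\le\frac{c_T(p)}{R-S}. \tag{16}$$
For fixed $T$ and $P$, this forces $p\to P$ as $R\to\infty$. The upper bound in (ii) follows.

*d) The matching lower bound.* Now let $\mu=(1+P)^{-T-1}$. Take any feasible scheme, with $\mathbf K=\mathbf F\mathbf A$ and optimal decoder $\mathbf q$. Its error is $d+\|\mathbf F^\top\mathbf q\|^2$, where
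$$d=(1-\mathbf q^\top\mathbf g)^2+\|(\mathbf I+\mathbf K)^\top\mathbf q\|^2.$$
The number $d$ is the error of $\mathbf q$ for the noiseless-feedback scheme $\mathbf x=\mathbf g\theta+\mathbf K\mathbf n$. That scheme has energy at most $S-\|\mathbf F\|_F^2$. The Shannon bound and convexity give $d\ge D+\mu\|\mathbf F\|_F^2$.

Put $\mathbf V=\mathbf q\mathbf q^\top+\mu\mathbf I$ and $\mathbf C=\mathbf g\mathbf g^\top+(\mathbf I+\mathbf K)(\mathbf I+\mathbf K)^\top$. Then
$$\mathrm{MMSE}-D\ge\|\mathbf V^{1/2}\mathbf F\|_F^2,\qquad R\ge\|\mathbf A\mathbf C^{1/2}\|_F^2.$$
Since $\|\mathbf X\mathbf Y\|_*\le\|\mathbf X\|_F\|\mathbf Y\|_F$,
$$R\,(\mathrm{MMSE}-D)\ge\|\mathbf V^{1/2}\mathbf K\mathbf C^{1/2}\|_*^2. \tag{17}$$

Let $R\to\infty$, and choose schemes whose errors are within $R^{-2}$ of optimal. These errors tend to $D$ by part (c). The pairs $(\mathbf g,\mathbf K)$ are bounded. So is $(\mathbf I+\mathbf K)^{-1}$, which is a polynomial in $\mathbf K$, and hence so is $\mathbf q$, because $d\le1$. Every limit point $(\mathbf g,\mathbf K,\mathbf q)$ is a noiseless-feedback scheme with energy at most $S$ and error $D$.

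For such a scheme, put $e_t=\theta-\mathbb E[\theta\mid\mathbf y^t]$ and $\tilde x_t=x_t-\mathbb E[x_t\mid\mathbf y^{t-1}]$. Then
$$\mathbb E[e_t^2]=\mathbb E[e_{t-1}^2]-\frac{(\mathbb E[e_{t-1}\tilde x_t])^2}{1+\mathbb E[\tilde x_t^2]}\ge\frac{\mathbb E[e_{t-1}^2]}{1+\mathbb E[\tilde x_t^2]}\ge\frac{\mathbb E[e_{t-1}^2]}{1+s_t}.$$
Attaining $D$ requires equality here and in the AM–GM inequality. So $s_t=P$, and $x_t$ is proportional to $e_{t-1}$. These conditions determine the scheme up to the sign of each input. Thus the limit point is
$$\big(\mathbf J\mathbf g_P,\ \mathbf J\mathbf K_P\mathbf J,\ \mathbf J\mathbf g_P/(1+P)\big)$$
for a diagonal sign matrix $\mathbf J$. By (12) and (14), the right side of (17) equals $c_T(P)$ at every such point. Continuity completes the proof of (ii). ∎

## Appendix D. Proof of Theorem 3: Uniform Tightness

All implied constants in this appendix are absolute. Theorem 1 gives the lower bound and settles $T\le2$, so let $T\ge3$. Since $\mathrm{MMSE}_{\rm act}\le1\le B\Lambda$, we may assume that $B$ is large.

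*a) Reductions.* Suppose $S\ge B^{2/3}$. Spend both energy budgets on the two-use scheme of Appendix B. Its error is
$$\frac{1+R(1+S/2)^{-2}}B\le(1+4B^{-1/3})\Lambda.$$

From now on, let $S<B^{2/3}$, and put $\Delta=D+1/B$. Then
$$R-S=B\big(1-O(B^{-1/3})\big),\qquad \Lambda\ge(1-2B^{-1/3})\Delta.$$
It suffices to achieve error $(1+O(B^{-1/3}))\Delta$.

If $T>N\triangleq\lceil B\rceil$, use only $N$ channel uses, with the same energies. This replaces $D$ by
$$(1+S/N)^{-N}\le e^{-S+S^2/(2N)}.$$
For $S\le2\ln B$, this is at most $D(1+O(B^{-1}\ln^2B))$, because $e^{-S}\le D$. For larger $S$, the left side is $O(B^{-2})$ by monotonicity in $S$. In both cases $\Delta$ grows by a factor $1+O(B^{-1/3})$. So we may assume $3\le T\le B+1$.

*b) A bound on $c_T(p)$.* Apply Algorithm 1, use the notation of Appendix C(a), and put $d=k^{-T}$. The matrix $\mathbf V^{1/2}\mathbf K_p$ has the same singular values as the row $\mathbf q^\top\mathbf K_p$ stacked on $\sqrt\mu\,\mathbf K_p$. By (13) and (5),
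$$k\|\mathbf K_p^\top\mathbf q\|^2\le k\operatorname{tr}(\mathbf K_p^\top\mathbf V\mathbf K_p)\le1.$$
Hence (14) gives $\sqrt{c_T(p)}\le1+k^{-T/2}\|\mathbf K_p\|_*$.

Bisect the index set recursively. This splits $\mathbf K_p$ into off-diagonal blocks on $\lceil\log_2T\rceil$ levels. Each block has rank one and entries of size at most $p/\sqrt k$. An $i\times j$ block therefore has nuclear norm at most $(i+j)p/(2\sqrt k)$, and each level contributes at most $Tp/(2\sqrt k)$. Using $p/k\le\min\{1,\ln k\}$, we obtain
$$\sqrt{c_T(p)}\le1+\varepsilon,\qquad \varepsilon=\tfrac12\lceil\log_2T\rceil\,\min\{T,\ln(1/d)\}\;d^{(T-1)/(2T)}. \tag{18}$$
Since $d^{1/3}\ln(1/d)$ is bounded on $(0,1)$, it follows that $c_T(p)=O(\ln^2T)$.

*c) Completing the upper bound.* If $T(P-p)\ge k$, then (16) gives $d\le c_T(p)/(R-S)$. Otherwise $1+P<k(1+1/T)$, and so $d<eD$. In both cases $d=O(\Delta\ln^2T)$.

For $T=3$, (18) now gives $\varepsilon=O(\Delta^{1/3})$. For $T\ge4$, the exponent in (18) is at least $3/8$, and $d^{3/8}\ln(1/d)=O(d^{0.35})$. This gives $\varepsilon=O(\Delta^{0.35}\ln^2B)$.

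Write $\Delta=\lambda/B$, where $\lambda\ge1$. In either case $\varepsilon=O(\lambda^{1/2}B^{-1/3})$, so $c_T(p)\le1+O(\lambda B^{-1/3})$. By Theorem 2(i),
$$\mathrm{MMSE}_{\rm act}\le D+\frac{1+O(\lambda B^{-1/3})}B=\big(1+O(B^{-1/3})\big)\Delta.$$

*d) Sharpness of the exponent.* Let $T=3$, $\kappa=1+P\to\infty$, and $R=\kappa^3$. Then $B\sim\kappa^3$ and $\Lambda=2/B$. Take any feasible scheme. If $\prod_t(1+s_t)\le\kappa^3/2$, then (2) gives $\mathrm{MMSE}\ge3/B$, which suffices.

Otherwise, the constraint $\sum_t(1+s_t)\le3\kappa$ forces $s_t=\Theta(\kappa)$ for each $t$. By (10), $\bar Q_t=\Theta(\kappa^t)$ and $\bar W_t\sim R$. At $(\bar Q_t,\bar W_t)$, with $s=s_{t+1}$ and $t=1,2$,
$$\partial_Q\Psi_s=\frac{(1+s)\bar W_t^2}{(\bar W_t+s\bar Q_t)^2}=\Theta(\kappa),\qquad \partial_W\Psi_s=\frac{s(1+s)\bar Q_t^2}{(\bar W_t+s\bar Q_t)^2}=\Theta(\kappa^{2t-4}).$$
The function $\Psi_s=s+(1+s)(1/Q+s/W)^{-1}$ is concave in $(Q,W)$, so it lies below its tangent planes. Applying Lemma 1 and (11) twice gives
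$$\bar Q_3-Q_3\ge\Omega(\kappa^{-1})(\bar W_1-W_1)+\Omega(1)(\bar W_2-W_2).$$
Both differences on the right are nonnegative by Appendix B.

If $h_1^2\le R/2$, then $\bar W_1-W_1=\Omega(\kappa^3)$. If $h_1^2>R/2$, then the first feedback symbol spends energy $A_{11}^2=h_1^2/s_1=\Omega(\kappa^2)$ on noise. In that case $h_1^2+h_2^2\le R-A_{11}^2$, and
$$\bar W_2-W_2\ge A_{11}^2-RD_2=\Omega(\kappa^2).$$
Either way, $1+Q_3\le m_3-\Omega(\kappa^2)\le1/\Lambda-\Omega(\kappa^2)$. Since $1/\Lambda=\Theta(\kappa^3)$, this gives $\mathrm{MMSE}\ge(1+\Omega(B^{-1/3}))\Lambda$. ∎

## Appendix E. Proof of Lemma 2: The Passive Optimum

The left side of (6) increases in $b$ and the right side decreases. Their order reverses between $b=1$ and $b=1+P$, so the root exists and is unique. The argument below uses the columnwise optimization of [6], [1] and an AM–GM step as in [7].

*a) Lower bound.* If $\alpha=0$, then $\mathrm{SNR}\le S<b^T-1$. So let $\alpha\ne0$, and put $\sigma^2=\alpha^{-2}$ and $\eta=1+\sigma^2$. Let the forward energy be $Tp\le S$. The feedback constraint says that $\sigma^2\ge T(1+p)/R$. By (6),
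$$\sigma^2(b^T-1-Tp)\ge T(1+p)\Big(1-\frac b{1+P}\Big)\ge T(1+p-b).$$
Equivalently,
$$\eta Tp-T(b-1)\le\sigma^2(b^T-1). \tag{19}$$

The zero decoder has error $1>b^{-T}$, so take $\mathbf q\ne\mathbf 0$. Set $\mathbf g'=\sqrt\eta\,\mathbf g$, $\mathbf K'=\eta\alpha\mathbf F$, and $\mathbf u=\mathbf q/\sqrt\eta$. Expansion gives
$$\|\mathbf g'\|^2+\|\mathbf K'\|_F^2=\eta Tp,\qquad \eta\boldsymbol\Sigma_w=(\mathbf I+\mathbf K')(\mathbf I+\mathbf K')^\top+\sigma^2\mathbf I. \tag{20}$$
Hence the error is $d+\sigma^2\|\mathbf u\|^2$, where $d=(1-\mathbf u^\top\mathbf g')^2+\|(\mathbf I+\mathbf K')^\top\mathbf u\|^2$.

Let $\lambda=(b^T-1)/\|\mathbf u\|^2$ and $U_j=1/\lambda+\sum_{t>j}u_t^2$, so that $U_0/U_T=\lambda U_0=b^T$. For any scalar $a$ and any vector $\mathbf f$ supported on $\{t>j\}$, the Cauchy–Schwarz inequality gives
$$\|\mathbf f\|^2+\lambda(a+\mathbf u^\top\mathbf f)^2\ge a^2/U_j.$$
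Apply this to $\mathbf g'$ with $j=0$ and $a=-1$, and to column $j$ of $\mathbf K'$ with $a=u_j$. Summing and using the AM–GM inequality,
$$\eta Tp+\lambda d\ge\frac1{U_0}+\sum_{j=1}^T\Big(\frac{U_{j-1}}{U_j}-1\Big)\ge\lambda b^{-T}+T(b-1).$$
By (19), $d\ge b^{-T}-\sigma^2\|\mathbf u\|^2$. So the error is at least $b^{-T}$.

*b) Attainment.* Take $p=P$ and $\sigma^2=T(1+P)/R$, which makes (19) an equality. Let $\mathbf K'=\mathbf K_{b-1}$, and let $\mathbf g'$ be parallel to $\mathbf g_{b-1}$ and use the remaining energy. By (12) and (20),
$$\|\mathbf g'\|^2=\eta S-T(b-1)+b-b^{1-T}=(\sigma^2+b^{1-T})(b^T-1)>0.$$
The same two equations show that $\mathbf g'$ is an eigenvector of $\eta\boldsymbol\Sigma_w$ with eigenvalue $\sigma^2+b^{1-T}$. Therefore $\mathrm{SNR}=b^T-1$, and the error is $b^{-T}$. ∎
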